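# Estimating the Error of the Best Union of Intervals with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Before training a classifier, one would like to know how well the best member of the hypothesis class performs. For unions of $k$ intervals under an arbitrary unknown distribution, empirical risk minimization answers this to within $\pm\epsilon$ from $O(k/\epsilon^2)$ random examples, which is as many as agnostic learning needs. Whether one can do better than learning was left open by Ferreira Pinto and Harms (2023), even for testing whether the best error is zero.

We determine the sample complexity of the estimation problem in both parameters. It is $\Theta\big(k/(\epsilon^2\log k)\big)$ for all $k\ge2$ and all $\epsilon$ below an absolute constant, with no assumption on the marginal distribution or the noise. Our starting point is the bidirectional dynamic program that Blum and Saless (2024) use to certify predictions under data poisoning. It lets us write the best error as a sparse sum of local terms. We then estimate these terms as if the sample were $\log k$ times larger, using a recursion built on low-degree polynomials for finding a maximum.

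## 1 Introduction

Labeled data is costly, so it is natural to ask whether a hypothesis class is adequate before collecting enough data to learn it. Goldreich, Goldwasser and Ron (1998) posed this as the problem of testing versus learning. When labels are noisy, the relevant task is to estimate the error of the best hypothesis. This is known as tolerant testing, or estimating learnability.

Unions of $k$ intervals have been a basic case since Kearns and Ron (2000). For an algorithm that only sees random examples from an unknown distribution, the best known bound is the $O(k/\epsilon^2)$ given by uniform convergence. Chen, Ferreira Pinto, Harms and Servedio (2026) note that no distribution-free tester of complexity $o(k)$ is known, even with queries and without tolerance.

Blum and Saless (2024) study the same classifiers for a different purpose. To certify a prediction under poisoning, they trade the number of alternations against the number of mistakes. They run a dynamic program from each end of the data, with one table for each label. At a test point they join the two directions and compare the two labels. We use this comparison, which we call the *label gap*, as a statistical tool. The best classifier on a stretch of the line may have many alternations, each adding estimation error. The label gap, however, is stable no matter how many there are.

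### 1.1 Main contributions

**Theorem 1.1.** *There is a constant $\epsilon_0>0$ such that for all $k\ge2$ and $0<\epsilon\le\epsilon_0$, the number of random examples necessary and sufficient to estimate the error of the best union of $k$ intervals to within $\pm\epsilon$, under every distribution on $\mathbb R\times\{-1,+1\}$, is*
$$\Theta\left(\frac{k}{\epsilon^2\log k}\right).$$

The lower bound follows from known results in distribution testing. The upper bound has three parts.

1. We decompose the regularized optimum along any sequence of cuts of the line. Each cut contributes a nonnegative term determined by label gaps and best single intervals. Only $2k$ terms in each round of cuts need to be retained (Theorem 3.3).
2. We estimate each term as accurately as if the sample were $t$ times larger, using signed weights of total size $e^{O(t)}$ (Theorem 4.3).
3. We choose the cuts without knowing the marginal, including at scales finer than the spacing of the sample, and take $t=\Theta(\log k)$ (Theorem 4.4).

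To see the difficulty, note that each of the $2k$ endpoints must be evaluated to accuracy $\epsilon/k$. At our sample size, the noise on a stretch of mass $1/k$ is $\sqrt{\log k}$ times larger than that. Signed weights can remove this factor, but their sizes multiply over all the quantities an estimator examines jointly. Cutting the line into independent windows would require about $1/\epsilon$ intervals per window, which loses a power of $\epsilon$. Examining every scale within a window would lose a logarithm. The first two parts avoid these two losses.

### 1.2 Context and Related Work

**Testing unions of intervals.** Kearns and Ron (2000) and Balcan et al. (2012) give testers using $O(\sqrt k)$ examples when the marginal is known. Blum and Hu (2018) estimate the best error with $\mathrm{poly}(1/\epsilon)$ actively chosen labels, from an unlabeled sample of size linear in $k$. Blais, Ferreira Pinto and Harms (2021) prove an $\Omega(k/\log k)$ lower bound for distribution-free testing, and Ferreira Pinto and Harms (2023) study the remaining gap. For halfspaces, testing is no easier than learning (Chen, Ferreira Pinto, Harms, Patel and Servedio, 2026). Kong and Valiant (2018) estimate learnability for linear models under distributional assumptions.

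**Estimating nonsmooth functionals.** Logarithmic savings through bias reduction go back to Lepski, Nemirovski and Spokoiny (1999) and Valiant and Valiant (2011). Sharp results are known for $L_1$ distance (Jiao, Han and Weissman, 2018) and support size (Wu and Yang, 2019; Wang, 2026). Those functionals are sums over identifiable domain elements, whereas ours is a maximum over unknown partitions. Our Lemmas 4.1 and 4.2 are versions of these methods and of kernel deconvolution (Stefanski and Carroll, 1990).

**Other borrowed ideas.** Our accounting of signed weights follows quasiprobability simulation (Pashayan, Wallman and Bartlett, 2015). Our low-degree polynomials come from quantum query algorithms (Dürr and Høyer, 1996; Beals et al., 2001), although the estimator is classical. The recursion resembles that of Aaronson and Ambainis (2005). The regularized optimum is the upward truncated variation of Łochowski (2011), and our formula for the label gap resembles that of Kruk et al. (2007) for two-sided reflection.

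## 2 Formal Setup

Let $\mathcal D$ be a distribution of pairs $(X,Y)\in\mathbb R\times\{-1,+1\}$. Let $\mathrm{opt}_k$ be the infimum of $\Pr[h(X)\ne Y]$ over classifiers $h$ whose positive region is a union of at most $k$ intervals. We write $z_+=\max\{z,0\}$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1 (Error Estimator).** An $\epsilon$-estimator receives i.i.d. examples from $\mathcal D$ and, for every $\mathcal D$, outputs a number within $\epsilon$ of $\mathrm{opt}_k$ with probability at least $2/3$.

**Ranks.** Let $F$ be the distribution function of $X$. Attach an independent uniform $V\in[0,1]$ to each example and set $X'=F(X^-)+V\,(F(X)-F(X^-))$. Then $X'$ is uniform on $[0,1]$, and sorting by $(X,V)$ almost surely sorts by $X'$. We work with $X'$ throughout. Our algorithms only compare points, and they never see the length $|I|$ of an interval.

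Define the 1-Lipschitz function $W(p)=\mathbb E[Y\mathbf 1\{X'\le p\}]$, and let
$$G_j=\max_{0\le p_1\le\dots\le p_{2j}\le1}\ \sum_{i=1}^j\big(W(p_{2i})-W(p_{2i-1})\big),\qquad G_0=0.$$
Then
$$\mathrm{opt}_k=\Pr[Y=1]-G_k.\tag{1}$$
Indeed, a classifier that is positive on $A$ has error $\Pr[Y=1]-\mathbb E[Y\mathbf 1_A(X)]$, and intervals of $X$ correspond to intervals of $X'$. Conversely, $W$ is linear on the stretch corresponding to an atom of $X$. So some optimal $(p_i)$ has no endpoint strictly inside such a stretch, and it comes from intervals of $X$.

**Samples.** A *sample of rate $m$* consists of $\mathrm{Poisson}(m)$ examples. It can be split at random into independent samples whose rates sum to $m$, and its restrictions to disjoint sets are independent. For $m\ge1$, a fixed budget of $O(m)$ examples supplies it with probability $0.99$.

For $I=[s,s']$, put $W_I(p)=W(p)-W(s)$. Its *plug-in estimate* $\widetilde W_I(p)$ is the sum of the sample labels in $[s,p]$, divided by $m$. Doob's inequality gives
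$$\mathbb E\sup_{p\in I}|\widetilde W_I(p)-W_I(p)|^2\le 4|I|/m.\tag{2}$$

**Definition 2 (Regularized Optimum and Label Gap).** Fix a penalty $\lambda>0$. The value of a finite family of non-overlapping intervals is the sum of $W(q)-W(p)-\lambda$ over its members $[p,q]$. Let $\Phi(I)$ be the largest value of a family inside $I$, and write $\Phi_\lambda=\Phi([0,1])$. With all points ranging over $I$, define
$$\mathrm{rise}(I)=\max_{p\le q}\big(W_I(q)-W_I(p)\big),\qquad u(I)=(\mathrm{rise}(I)-\lambda)_+,$$
$$\mathrm{gap}(I)=\max_{p}\ \min\Big\{W_I(p),\ \lambda+\min_{q\le p}W_I(q)\Big\}.$$
Let $\mathrm{gap}^{\leftarrow}(I)$ be the same quantity with the order of the line reversed.

**Remark 1.** The proof of Lemma 3.2 shows that $\mathrm{gap}(I)$ is the increase in $\Phi(I)$ when an interval starting at the left end of $I$ pays no penalty. It is therefore the difference between the positive and negative tables of Blum and Saless, in penalized form.

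**Definition 3 (Cut Value).** If a point $x$ cuts $I$ into a left part $I_1$ and a right part $I_2$, let
$$\delta=\big(\mathrm{gap}^{\leftarrow}(I_1)+\mathrm{gap}(I_2)-\lambda\big)_+,\qquad \Delta(I,x)=u(I_1)+u(I_2)+\delta-u(I).$$

**Definition 4 (Signed Procedure).** A signed procedure receives an interval $I$ and the part of a sample that lies in $I$. Possibly using its own randomness, it returns a finite signed measure $S$ on a set of outputs. We require that $\mathbb E S$ be a probability measure for every $\mathcal D$ and $I$, and we call it the *virtual law*. The procedure has *cost* at most $c$ if the total variation norm of $S$ is always at most $e^c$.

**Remark 2.** Statements about the output of a signed procedure refer to its virtual law. We cannot sample from this law, but for bounded $\psi$ the statistic $\int\psi\,dS$ is an unbiased estimate of the virtual mean of $\psi$. An ordinary randomized algorithm is a signed procedure of cost zero.

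## 3 General Results

We first record the standard fact that some penalty recovers $G_k$.

**Lemma 3.1.** *The number $\lambda^*=G_k-G_{k-1}$ lies in $[0,1/k]$. Every positive $\lambda\ge\lambda^*$ satisfies $\Phi_\lambda+\lambda k\le G_k+(\lambda-\lambda^*)k$.*

*Proof.* Take optimal endpoint vectors for $G_{j+1}$ and $G_{j-1}$. Pad the second with $(0,0)$ at the front and $(1,1)$ at the back. The coordinatewise minimum and maximum of the two vectors are sorted and have the same total value as the originals. Each contains an interval of length zero. Hence $G_{j+1}+G_{j-1}\le2G_j$.

Since $G_j$ is nondecreasing and at most 1, concavity gives $0\le\lambda^*\le1/k$. It also gives $\Phi_\lambda=\max_j(G_j-\lambda j)\le G_k-\lambda^*k$. ∎

**Lemma 3.2.** *In the setting of Definition 3:*

*(a) Every interval $J\subseteq I$ containing $x$ satisfies $u(J)\le u(J\cap I_1)+u(J\cap I_2)+\delta$.*

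*(b) $\Phi(I)\ge\Phi(I_1)+\Phi(I_2)+\delta$.*

*(c) $0\le\Delta(I,x)\le2|I|$.*

*Proof.* Write $g=\mathrm{gap}(I_2)\ge0$.

(a) Let $r\in I_2$, and let $q$ minimize $W$ on $[x,r]$. By definition, either $g\ge W_{I_2}(r)$ or $g\ge\lambda+W_{I_2}(q)$. In both cases,
$$W(r)-W(x)\le g+u([x,r]).$$
The symmetric inequality holds on the left of $x$. If the interval attaining $\mathrm{rise}(J)$ contains $x$, add the two inequalities and subtract $\lambda$. Otherwise that interval lies on one side of $x$, and the claim is immediate.

(b) Let $p$ be the first point of $I_2$ with $W_{I_2}(p)=g$. By the definition of $g$, such a point exists and $g-\lambda\le W_{I_2}\le g$ on $[x,p]$. Take an optimal family in $I_2$ and discard its members inside $[x,p]$, none of which has positive value.

If a remaining member $[q,r]$ has $q\le p$, replace it by $[x,r]$ and waive its penalty. This gains $W_{I_2}(q)+\lambda\ge g$. Otherwise, add $[x,p]$ with no penalty, which gains $g$.

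Do the same in $I_1$, join the two intervals that meet at $x$, and pay one penalty. The value is at least $\Phi(I_1)+\Phi(I_2)+\mathrm{gap}^{\leftarrow}(I_1)+g-\lambda$. The union of the two original families has value $\Phi(I_1)+\Phi(I_2)$. Taking the better of these proves (b).

(c) The lower bound is (a) with $J=I$. The upper bound holds because $u$ and both gaps are at most the length of their interval. ∎

Now start from the single *cell* $[0,1]$ and repeatedly cut cells in two. Fix intervals $J_1,\dots,J_k$ attaining $G_k$. Call a cell *marked* if its interior contains an endpoint of some $J_i$. At any time, at most $2k$ cells are marked.

**Theorem 3.3.** *For every finite sequence of cuts and every $\lambda>0$,*
$$u([0,1])+\sum_{\text{all cuts}}\Delta\ \le\ \Phi_\lambda,$$
$$u([0,1])+\sum_{\text{cuts of marked cells}}\Delta\ +\sum_{\text{marked final cells }I}|I|\ \ge\ G_k-\lambda k.$$

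*Proof.* Let $\Psi=\Phi-u\ge0$. Lemma 3.2(b) says that $\Psi(I)\ge\Psi(I_1)+\Psi(I_2)+\Delta$. Summing over the cuts gives the first inequality.

For the second, let $\Xi(I)=\sum_iu(J_i\cap I)-u(I)$, with $u(\emptyset)=0$. At most one $J_i$ has the cut point in its interior, so Lemma 3.2(a) gives $\Xi(I)\le \Xi(I_1)+\Xi(I_2)+\Delta$. An unmarked cell has $\Xi(I)\le0$, because its interior meets at most one $J_i$. Every cell has $\Xi(I)\le|I|$. Expand from the root, stopping at unmarked or final cells, and use $\Xi([0,1])\ge G_k-\lambda k-u([0,1])$. ∎

We next show how signed procedures combine. Say that a function of $(z_1,\dots,z_N)$ has *degree $T$* if it is a finite sum of functions that each depend on at most $T$ of the $z_j$. Its values may be numbers or signed measures.

**Lemma 3.4.** *(a) Suppose signed procedures use independent samples, and each is chosen as a function of the earlier outputs. Then the resulting sequential experiment is the virtual law of a signed procedure, and the costs add.*

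*(b) Suppose $N$ procedures of cost at most $c$ use one sample on non-overlapping intervals. Let $Z_1,\dots,Z_N$ be independent with their virtual laws. Let $Q(z_1,\dots,z_N)$ be a probability measure that has degree $T$ as a function of $z$. Then $\mathbb E\,Q(Z)$ is the virtual law of a procedure of cost at most $Tc+N\ln3$.*

*Proof.* For (a), return $S_1(dz)\,S_{2,z}(dz')$, apply Fubini's theorem, and iterate.

For (b), fix a reference input $z^\circ$. For $A\subseteq[N]$, put
$$Q_A(z_A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,Q\big(z_{A'},z^\circ_{[N]\setminus A'}\big).$$
Then $Q=\sum_AQ_A$ and $\|Q_A\|\le2^{|A|}$. The degree assumption gives $Q_A=0$ for $|A|>T$. Return
$$\sum_{|A|\le T}\int Q_A(z_A)\prod_{j\in A}S_j(dz_j).$$
This has norm at most $3^Ne^{Tc}$. Its expectation is $\mathbb E\,Q(Z)$, because the $S_j$ are independent. ∎

## 4 Error Estimators with Optimal Sample Complexity

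We build signed procedures for two elementary tasks, then for cut values, and then assemble the estimator.

### 4.1 Masses and Random Points

We use a classical identity. Let $K\sim\mathrm{Poisson}(z)$ and, given $K$, let $\Gamma\sim\mathrm{Gamma}(K+\frac12,1)$. For a standard normal $g$,
$$\Gamma\overset{d}{=}\big(\sqrt z+g/\sqrt2\big)^2.\tag{3}$$
Both sides have Laplace transform $(1+s)^{-1/2}e^{-zs/(1+s)}$.

**Lemma 4.1.** *Fix $\beta\in(0,1)$, and let $\mu$ be the probability that an example lies in $I$ and has a given label. For $t\ge1$, a signed procedure of cost $O_\beta(t)$, on a sample of rate $m$, estimates $\mu$ to within $\sqrt{\mu/(mt)}$ with probability at least $1-\beta$.*

*Proof.* Let $\xi$ have an even density $\varphi$ with $\mathbb E\xi^2\le1$, whose Fourier transform is continuously differentiable and compactly supported. A rescaling of $(\sin y/y)^4$ will do. Define $\kappa$ by $\hat\kappa(\theta)=\hat\varphi(\theta/\sqrt t)\,e^{\theta^2/4}$. Then $\kappa$ is real and even, and
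$$\|\kappa\|_1\le C(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)\le e^{Ct}.$$

Let $K$ count the relevant examples, and draw $\Gamma$ as in (3). Return the image of $\kappa(y)\,dy$ under $y\mapsto|\sqrt\Gamma+y|/\sqrt m$. Convolving $\kappa$ with the law of $g/\sqrt2$ gives the law of $\xi/\sqrt t$. Since $\kappa$ is even, (3) shows that the virtual output is $s=|\sqrt\mu+\xi/\sqrt{mt}|$.

Let $d=(\beta mt)^{-1/2}$. With probability at least $1-\beta$ we have $|s-\sqrt\mu|\le d$. Output $s^2$ if $s>2d$, and $0$ otherwise. In the first case $\sqrt\mu>d$, and in the second $\sqrt\mu\le3d$. Either way, the error is at most $3d\sqrt\mu$. Replacing $t$ by $9t/\beta$ completes the proof. ∎

**Lemma 4.2.** *For $t>0$, there is a signed procedure of cost at most $3t$, on a sample of rate $m$, that outputs either "fail" or a point of $I$. Given success, the point is uniform in $I$. With $y=mt|I|$, the success probability lies between $1-1/y$ and $y$. For $t\le1$ the procedure is an ordinary algorithm.*

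*Proof.* For $t\le1$, thin the sample to rate $mt$ and output a random remaining point of $I$, if there is one. This succeeds with probability $1-e^{-y}$.

For $t>1$, let $K$ count the sample points in $I$. Put $\chi_\theta(K)=e^{\theta^2/4}\,\mathbb E[\cos(\theta\sqrt\Gamma)\mid K]$. By (3), $\chi_\theta(0)=1$ and $\mathbb E\chi_\theta(K)=\cos(\theta\sqrt{m|I|})$. Define
$$f(K)=\int_0^2(1-\theta/2)\,\chi_{\theta\sqrt t}(K)\,d\theta.$$
Then $f(0)=1$ and $|f|\le e^t$. Also $\mathbb Ef(K)=\sin^2(\sqrt y)/y$, which lies in $[0,1]$ and between $1-y$ and $1/y$.

Put weight $f(K)$ on "fail" and spread weight $1-f(K)$ evenly over the $K$ points. Given $K$, these points are uniform in $I$, so the virtual law is as claimed. The norm is at most $1+2e^t\le e^{3t}$. ∎

### 4.2 Cut Values

**Theorem 4.3.** *Given a cut $(I,x)$ and a sample of rate $m$:*

*(a) An ordinary algorithm outputs estimates $\widetilde\Delta$, one for each $\lambda$, with $|\widetilde\Delta-\Delta|\le E_I$. Here $E_I$ does not depend on $\lambda$, and $\mathbb E E_I^4\le C(|I|/m)^2$.*

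*(b) For all $\lambda,t>0$, a signed procedure of cost at most $Ct$ outputs $\widehat\Delta$ with $\mathbb E|\widehat\Delta-\Delta|^4\le C\big(|I|/(mt)\big)^2$.*

*Proof sketch.* Part (a) takes a median of plug-in estimates. For (b), cut the interval at random into $N$ pieces, where $N$ is a large constant. A piece has roughly $N$ times less variance, so it needs parameter only $\tilde O(t/N)$. Combining all $N$ pieces would cancel this saving. However, the rise and the gap can be recovered from the pieces by a rule of degree $\tilde O(N^{3/4})$. By Lemma 3.4(b), the cost therefore decreases geometrically along the recursion. Appendix A contains the complete argument. ∎

### 4.3 The Full Estimator

**Theorem 4.4.** *For all $k\ge2$ and $\epsilon\in(0,1)$, there is an $\epsilon$-estimator that uses $O(k/(\epsilon^2\log k))$ examples.*

*Proof sketch.* We cut cells at geometrically decreasing scales using Lemma 4.2, and estimate the cut values with $t=c\ln k$. Above scale $1/k$ there are few cuts, and their errors sum to $O(\epsilon)$. Below that scale, we subtract a small threshold from each estimate, which removes nearly all of the noise. By Theorem 3.3, we pay for the threshold only on marked cells. The signed weights are at most $k^{0.01}$, so they average out over the line. Minimizing over $\lambda$ then gives $G_k$. Appendix B contains the complete argument. ∎

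### 4.4 The Matching Lower Bound

We use the following result of Canonne, Jain, Kamath and Li (2022). Let $\epsilon_2$ and $\epsilon_1/\epsilon_2$ be at most suitable absolute constants. For some known distribution $q$ on $[k]$, distinguishing $d_{TV}(p,q)\le\epsilon_1$ from $d_{TV}(p,q)\ge\epsilon_2$ requires $\Omega\big(\frac{k}{\log k}(\epsilon_1/\epsilon_2^2)^2\big)$ samples from $p$.

*Proof of Theorem 1.1.* The upper bound is Theorem 4.4. For the lower bound, let $Y$ be a fair sign. Draw $X$ from $p$ if $Y=1$, and from $q$ otherwise. Every subset of $[k]$ is a union of at most $k$ intervals, so $\mathrm{opt}_k=(1-d_{TV}(p,q))/2$. An $\epsilon$-estimator therefore solves the testing problem whenever $\epsilon_2-\epsilon_1>4\epsilon$. Take both $\epsilon_1$ and $\epsilon_2$ to be constant multiples of $\epsilon$. For bounded $k$, the $\Omega(1/\epsilon^2)$ bound for estimating the bias of a coin already suffices. ∎

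**Remark 3.** The same mixture works for two unknown distributions on $\mathbb R$. Theorem 4.4 thus estimates the total variation distance between any two densities that cross at most $k$ times from $O(k/(\epsilon^2\log k))$ samples, without knowing where they cross.

## 5 Discussion and Conclusion

For unions of $k$ intervals, estimating the best error is cheaper than agnostic learning by a factor of $\Theta(\log k)$ at every accuracy. Up to constants, it is no harder than the special case of $k$ known points. At constant $\epsilon$ this also matches the testing lower bound of Blais, Ferreira Pinto and Harms (2021). The proof uses label gaps to make the optimum local and sparse, and low-degree maximum finding to keep the cost of each local estimate linear in $t$.

Our constants are very large, and we make no claim about running time. The argument also relies on the order of the line. It would be interesting to find a practical estimator with this rate, and to know whether decision trees in the plane allow a similar saving.

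## Appendix A. Cut Values

### A.1 Combining Pieces with Low Degree

Dürr and Høyer (1996) find the largest of $n$ numbers with probability at least $1/2$ using $O(\sqrt n)$ quantum comparison queries. We break ties by index. Repeating and keeping the best result reduces the failure probability. Beals et al. (2001) show that each output probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the input bits. Each comparison bit depends on two of the numbers, so we have the following.

**Fact A.1.** *For $\beta\le1/2$, there is a randomized rule that, given $n$ real numbers, selects the index of a largest one with probability at least $1-\beta$. The probability of selecting each index has degree $O(\sqrt n\log(1/\beta))$ in the numbers.*

Define the *summary* of an interval by
$$v(I)=\big(\max W_I,\ \min W_I,\ \mathrm{rise}(I),\ \mathrm{gap}(I)\big).$$
Each coordinate has absolute value at most $|I|$, and is 2-Lipschitz in $W_I$ for the supremum norm.

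Suppose $I$ is cut into consecutive pieces $I_1,\dots,I_N$. Let the *offset* $s_j$ be the value of $W_I$ at the left end of $I_j$. Put
$$z_j=(h_j,\ell_j,r_j,a_j)=v(I_j)+(s_j,s_j,0,s_j),\qquad P_j=\min_{i<j}\ell_i,$$
with $P_1=\infty$. Splitting each maximum in Definition 2 according to the piece that contains its rightmost point gives $v(I)=M(z)$, where
$$M(z)=\Big(\max_jh_j,\ \ \min_j\ell_j,\ \ \max_j\max\{r_j,\,h_j-P_j\},\ \ \max_j\min\{a_j,\,\lambda+P_j\}\Big).$$
The map $M$ is defined for all $z\in(\mathbb R^4)^N$ and is 2-Lipschitz for the supremum norm.

**Lemma A.2.** *For $N=n^2$, there is a probability measure $Q(z)$ on $\mathbb R^4$, of degree $T=O(n^{3/2}\log n)$ in $z$, that gives $M(z)$ probability at least $0.99$.*

*Proof.* Divide the indices into $n$ consecutive blocks of size $n$. In each block, use Fact A.1 to select an index minimizing $\ell_j$, with failure probability $1/(200n)$. The probability of any tuple of selections has degree $O(n\cdot\sqrt n\log n)$.

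Fix the selections. For each $j$, compute $P_j$ using only the earlier indices of its own block and the selected indices of earlier blocks. This gives the correct value when the selections are correct. Each coordinate of $M$ then becomes a maximum or minimum of $n$ block scores, and each score depends on at most $2n$ of the $z_j$.

For each coordinate, apply Fact A.1 to the scores with failure probability $1/800$, and output the selected score. These selection probabilities have degree $O(\sqrt n\cdot n)$ in $z$. Given all the selections, the output depends on at most $8n$ of the $z_j$. Degrees add under products, so summing over all selections proves the lemma. ∎

### A.2 The Recursion

**Lemma A.3.** *There is a constant $C_1$ such that for all $m,t>0$, a signed procedure of cost at most $C_1t$, on a sample of rate $m$, has the following guarantee. With probability at least $3/4$, it estimates all coordinates of $v(I)$ to within $\sigma=\sqrt{|I|/(mt)}$.*

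*Proof.* For $t\le1/64$, use the plug-in estimate. It has cost zero, and by (2) it fails with probability at most $16t\le1/4$.

For larger $t$, let $N=n^2$ and take $T$ from Lemma A.2. Let $R$ be the least odd integer exceeding $8\ln(100N)$. Fix the constant $n\ge10$ large enough that
$$144\,TR^2\ln N\le N/2.\tag{4}$$
Put $t'=144R\,t\ln N/N$. Then $t'\le t/2$, so by induction we may assume the lemma for $t'$ and all rates. Split the sample into three equal parts, one for each step below. We write $C_N$ for constants that depend only on $N$.

*Step 1: cut.* Split the first part into $N-1$ equal samples. Apply Lemma 4.2 to each, with its parameter chosen so that $y=100Nmt|I|$. This costs at most $C_Nt$. If any call fails, output the zero vector.

If $mt|I|<1$, that output is accurate, since $|I|<\sigma$. Otherwise it occurs with probability at most $0.01$.

Given success, the points are independent and uniform, and they cut $I$ into $N$ pieces. The probability that some piece is longer than $3|I|\ln N/N$ is at most $N(1-3\ln N/N)^{N-1}\le0.01$.

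*Step 2: offsets.* Split the second part into $2N$ equal samples. Using Lemma 4.1, estimate the mass of each label in each piece to within $\sigma/(8N)$, with failure probability $1/(200N)$. This costs at most $C_Nt$. Each offset is a signed sum of these masses. So with probability at least $0.99$, all offsets are estimated to within $\sigma/4$.

*Step 3: pieces.* Split the third part into $R$ samples of rate $m/(3R)$. For each piece, consider the procedure that applies the inductive procedure with parameter $t'$ to each of the $R$ samples and takes coordinatewise medians. Its cost is at most $RC_1t'$.

Suppose the piece has length at most $3|I|\ln N/N$. By Hoeffding's inequality, except with probability $e^{-R/8}\le1/(100N)$, its error is at most
$$\sqrt{\frac{3|I|\ln N}{N}\cdot\frac{3R}{mt'}}=\frac\sigma4.$$

Add the estimated offsets to these outputs. Combine the results using Lemma 3.4(b), with the rule $Q$ of Lemma A.2.

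In the virtual experiment, the five possible failures (sampling, piece lengths, offsets, piece summaries and $Q$) have total probability at most $0.05$. Outside them, either Step 1 returned an accurate zero vector, or every $z_j$ is estimated to within $\sigma/2$ and the output is within $\sigma$ of $v(I)$.

By (4), the total cost is at most
$$2C_Nt+N\ln3+TR\,C_1t'\le 2C_Nt+N\ln 3+C_1t/2.$$
Since $t>1/64$, this is at most $C_1t$ for $C_1=4C_N+128N\ln3$. ∎

**Lemma A.4.** *There is a constant $C_2$ such that for all $m,t>0$, a signed procedure of cost at most $C_2t$, on a sample of rate $m$, estimates any given coordinate of $v(I)$ with expected absolute error at most $\sigma=\sqrt{|I|/(mt)}$.*

*Proof.* For $t\le1/64$, the plug-in estimate works by (2). For larger $t$ we again use induction. Split the sample into four equal parts.

On three parts, apply the inductive procedure with parameter $t/6$. Each has expected error at most $\sqrt{24}\,\sigma\le5\sigma$. Let $Z$ be the median of the three outputs and $e$ its absolute error. Then $\Pr[e>y]\le75\sigma^2/y^2$. With $A=1200$, this gives $\mathbb E[e\,\mathbf 1\{e>A\sigma\}]\le150\sigma/A$.

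On the fourth part, take the median of a constant number of independent applications of Lemma A.3. At cost $Ct$, this gives an estimate with error at most $\sigma/4$, except with probability $1/(8A)$. Output its projection onto $[Z-A\sigma,Z+A\sigma]$.

If $e\le A\sigma$, the projection does not increase the error and leaves it at most $2A\sigma$. Otherwise the error is at most $2e$. The expected error is therefore at most
$$\frac\sigma4+\frac{2A\sigma}{8A}+\frac{300\sigma}{A}\le\sigma.$$
The cost is at most $C_2t/2+Ct$, which is at most $C_2t$ for $C_2=2C$. ∎

### A.3 Proof of Theorem 4.3

Suppose nine independent errors each have expected absolute value at most $\sigma$. The median of their absolute values exceeds $y\sigma$ with probability at most $\binom95y^{-5}$. Its fourth moment is therefore at most $C\sigma^4$.

For (a), split the sample into nine parts and take the median of the nine plug-in values of $\Delta$. For every $\lambda$, the cut value is 10-Lipschitz in $W_I$. So we may take $E_I$ to be ten times the median of the nine errors $\sup|\widetilde W_I-W_I|$, and apply (2).

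For (b), $\Delta$ is 1-Lipschitz in each of five quantities: the rises of $I$, $I_1$ and $I_2$, and the two gaps. Split the sample into 45 parts. Estimate each quantity by the median of nine applications of Lemma A.4, reversing the line for $\mathrm{gap}^{\leftarrow}$. Substitute the estimates into Definition 3. ∎

## Appendix B. Proof of Theorem 4.4

It suffices to achieve error $C\epsilon$ and then rescale $\epsilon$. We may assume that $k$ exceeds a large constant, since empirical risk minimization handles bounded $k$. Sections B.1–B.3 treat $\epsilon\ge k^{-1/20}$, and Section B.4 treats smaller $\epsilon$.

### B.1 The Algorithm

For a small constant $c>0$, chosen in Section B.3, set
$$t=c\ln k\ge1,\qquad m=\frac{k}{\epsilon^2t},\qquad \eta=\frac\epsilon k,\qquad B=\frac{t^2}{\epsilon k}.$$
For $l\ge0$, set
$$w_l=0.9^l,\qquad \rho_l=kw_l,\qquad \omega_l=\min\{\rho_l,1/\rho_l\}^{1/10},\qquad t_l=\frac1{m\omega_lw_l}=\frac{\epsilon^2t}{\omega_l\rho_l}.$$
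Let $L$ be the first index with $\rho_L\le\epsilon$. The *phases* are $l=0,\dots,L-1$. A phase is *early* if $\rho_l>t^2$, and *late* otherwise. Summing geometric series gives
$$\sum_l\omega_l\le C,\qquad \sum_lt_l\le C\epsilon^{0.9}t,\qquad t_l\le1\text{ in early phases}.\tag{5}$$

Define thresholds $\tau_l=\eta\omega_l$ if $\rho_l<1$, and $\tau_l=0$ otherwise. Let $\psi_l(z)=z_+$ in early phases, and $\psi_l(z)=\min\{B,(z-\tau_l)_+\}$ in late phases.

Each phase receives two fresh samples of rate $m\omega_l$. One further sample of rate $m$ gives plug-in estimates $\tilde p$ of $\Pr[Y=1]$ and $\tilde u$ of $u([0,1])$. By (5), the total rate is $O(m)$.

**The virtual experiment.** Start with the cell $[0,1]$. In phase $l$:

1. Apply Lemma 4.2 with parameter $t_l$ to each cell, using the first sample. If it returns a point, cut the cell there.
2. Estimate the value of each new cut from the second sample. Use Theorem 4.3(a) in early phases, and Theorem 4.3(b) with parameter $t$ in late phases.
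3. Add $\psi_l$ of each estimate to a running total, which starts at $\tilde u$.

The law of the cuts does not depend on $\lambda$.

**The actual statistic.** By (5), the early phases are ordinary algorithms, so we execute them. For a late phase $l$, let $S_I$ be the signed measure from step 1, and $S_{I,x}$ the one from step 2. Define $H_L(I)=0$ and
$$H_l(I)=S_I(\text{fail})\,H_{l+1}(I)+\sum_xS_I(x)\Big(\int\psi_l\,dS_{I,x}+H_{l+1}(I_1)+H_{l+1}(I_2)\Big),$$
where $x$ cuts $I$ into $I_1$ and $I_2$. Let $l_0$ be the first late phase. Let $\widehat\Phi_\lambda$ be the total after the early phases, plus the sum of $H_{l_0}(I)$ over the cells present at that time.

The estimator outputs
$$\tilde p-\min_{\lambda\in\Lambda}\big(\widehat\Phi_\lambda+\lambda k\big),\qquad \Lambda=\{\eta,2\eta,\dots,\lceil1/\epsilon\rceil\eta\}.$$
The same samples are used for every $\lambda$.

Let $\mathcal F$ denote all randomness outside the late phases. The samples for different steps are independent. So backward induction on $l$ shows that $\mathbb E[\widehat\Phi_\lambda\mid\mathcal F]$ equals the conditional mean of the virtual total.

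### B.2 Bias

All expectations in this subsection refer to the virtual experiment.

**Cell lengths.** Fix a point $p$. Let $I_l(p)$ be its cell at the start of phase $l$, which is almost surely unique. A cell of length at least $2w_l$ is cut with probability at least $1/2$. The longer part of a uniform cut has, on average, $3/4$ of the length. Hence
$$\mathbb E|I_{l+1}(p)|\le\tfrac78\,\mathbb E|I_l(p)|+\tfrac14w_l.$$
By induction, and then by integrating over $p$,
$$\mathbb E|I_l(p)|\le10w_l,\qquad \mathbb E\sum_{\text{cells in phase }l}|I|^2\le10w_l.\tag{6}$$
A cell is cut with probability at most $|I|/w_l$, so phase $l$ makes at most $1/w_l$ cuts in expectation. Since the cell lengths sum to 1, Cauchy–Schwarz gives
$$\mathbb E\sum_{\text{cuts in phase }l}\sqrt{|I|}\le w_l^{-1/2}.\tag{7}$$

**One cut.** Suppose a cut in phase $l$ has estimate $z$, with error $e=|z-\Delta|$. Since $\Delta\ge0$,
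$$\Delta-2\tau_l-(e-\tau_l)_+-(\Delta-B)_+\ \le\ \psi_l(z)\ \le\ \Delta+(e-\tau_l)_+.\tag{8}$$
The term $(\Delta-B)_+$ is absent in early phases.

We apply the upper bound in (8) to all cuts. We apply the lower bound to cuts of marked cells, and use $\psi_l\ge0$ for the others. By Theorem 3.3, the virtual total lies between $G_k-\lambda k$ and $\Phi_\lambda$, up to the sum of the following errors.

*The root.* By (2), the error of $\tilde u$, maximized over $\lambda$, has mean at most $4/\sqrt m\le4\epsilon$.

*Early phases.* Here $e\le E_I$. By (7), phase $l$ contributes at most $C(m\omega_lw_l)^{-1/2}=C\epsilon\sqrt t\,\rho_l^{-0.45}$ in expectation. The sum over $\rho_l>t^2$ is at most $C\epsilon$.

*Late phases with $\rho_l\ge1$.* By Theorem 4.3(b) and (7), phase $l$ contributes at most $C(mt\omega_lw_l)^{-1/2}=C\epsilon\rho_l^{-0.45}$. The sum is at most $C\epsilon$.

*Late phases with $\rho_l<1$.* Use $(e-\tau_l)_+\le e^4/\tau_l^3$, together with (6) and $1/(mt)=k\eta^2$. Phase $l$ contributes at most
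$$\frac{Cw_l}{(mt\omega_l)^2\tau_l^3}=\frac{C\epsilon\rho_l}{\omega_l^5}=C\epsilon\rho_l^{1/2}.\tag{9}$$
The sum is at most $C\epsilon$.

*Thresholds.* Each phase has at most $2k$ marked cells, so the thresholds contribute at most $4k\sum_l\tau_l\le C\epsilon$.

*The cap.* Lemma 3.2(c) gives $(\Delta-B)_+\le4|I|^2/B$. By (6), the expected sum over late phases is at most $Ct^2/(kB)=C\epsilon$.

*Marked final cells.* Apply (6) to each of the $2k$ fixed endpoints. The expected total length is at most $20kw_L\le20\epsilon$.

Each of these bounds comes from plug-in errors and cell lengths, which do not depend on $\lambda$. So there is a single $\mathcal F$-measurable variable $Z\ge0$, with $\mathbb EZ\le C\epsilon$, such that for every $\lambda>0$,
$$G_k-\lambda k-Z\ \le\ \mathbb E[\widehat\Phi_\lambda\mid\mathcal F]\ \le\ \Phi_\lambda+Z.\tag{10}$$

### B.3 Concentration

The number $q$ of late phases is at most $1+\log_{10/9}(t^2/\epsilon)$, so $2^q\le2(t^2/\epsilon)^7$. The definition of $H_l$ gives
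$$\sup|H_l|\le e^{3t_l}\big(Be^{Ct}+2\sup|H_{l+1}|\big).$$
By (5), it follows that $|H_{l_0}|\le2^qBe^{C_3t}$, where $C_3$ does not depend on $c$. Choose $c=0.01/C_3$. Then
$$|H_{l_0}(I)|\le2(t^2/\epsilon)^8\,k^{-0.99}.$$

Given $\mathcal F$, the variables $H_{l_0}(I)$ are independent, because each uses only examples in its own cell. The expected number of these cells is at most $1+\sum_{\text{early }l}1/w_l\le Ck$. By Chebyshev's inequality and a union bound,
$$\big|\widehat\Phi_\lambda-\mathbb E[\widehat\Phi_\lambda\mid\mathcal F]\big|\le\epsilon\quad\text{for all }\lambda\in\Lambda,\tag{11}$$
except with probability $Ct^{32}\epsilon^{-19}k^{-0.98}\le Ct^{32}k^{-0.03}$. This is below $0.01$ for large $k$.

The grid $\Lambda$ contains a point of $[\lambda^*,\lambda^*+\eta]$. Lemma 3.1, (10) and (11) therefore give
$$\Big|\min_{\lambda\in\Lambda}\big(\widehat\Phi_\lambda+\lambda k\big)-G_k\Big|\le Z+2\epsilon.$$
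By Markov's inequality, both $Z$ and the error of $\tilde p$ are at most $C\epsilon$ with probability at least $0.9$. With (1), this proves the theorem for $\epsilon\ge k^{-1/20}$.

### B.4 Very Small $\epsilon$

Suppose $\epsilon<k^{-1/20}$. By (5), every $t_l$ is at most 1, so we can execute all the cuts as an ordinary algorithm. We drop the cap, taking $\psi_l(z)=(z-\tau_l)_+$ in every phase, and make two further changes.

**The estimates.** For every cut, compute the ordinary estimate $\widetilde\Delta$ and add $\psi_l(\widetilde\Delta)$ to the total. In phases with $t^{-4}\le\rho_l\le t^2$, also run Theorem 4.3(b) with parameter $t$ on a third sample of rate $m\omega_l$, and add the correction
$$\int\mathrm{clip}\big(\psi_l(z)-\psi_l(\widetilde\Delta)\big)\,S_{I,x}(dz).$$
Here $\mathrm{clip}$ is projection onto $[-\zeta,\zeta]$, with $\zeta=\eta k^{0.1}$.

**The grid.** Let $\tilde\lambda$ be the plug-in value of $G_k-G_{k-1}$ from the sample of rate $m$. By (2), with probability at least $0.99$,
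$$|\tilde\lambda-\lambda^*|\le 80k/\sqrt m=80\eta k\sqrt{kt}\le(k^2-1)\eta.$$
Let $\Lambda$ consist of the positive multiples of $\eta$ within $k^2\eta$ of $\tilde\lambda$. On this event, $\Lambda$ again meets $[\lambda^*,\lambda^*+\eta]$.

Now let $\mathcal F$ contain everything except the randomness of the signed procedures. We check (10) and (11).

For (10), there are two new errors. First, phases with $\rho_l<t^{-4}$ use the ordinary estimate, which multiplies the bound (9) by $t^2$. The sum over these phases is still at most $C\epsilon$.

Second, clipping changes the virtual contribution of a cut from $\psi_l(\widehat\Delta)$ by at most
$$\big(|\widehat\Delta-\widetilde\Delta|-\zeta\big)_+\le\frac{2|\widehat\Delta-\Delta|^2+2E_I^2}{\zeta}.$$
The expected sum in one phase is at most $C/(m\omega_l\zeta)\le C\epsilon\,t^{1.4}k^{-0.1}$. There are $O(1+\log t)$ such phases, so the total is at most $\epsilon$ for large $k$. These bounds are uniform in $\lambda$, so (10) holds.

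For (11), the corrections are independent given $\mathcal F$, and each has absolute value at most $k^{0.01}\zeta=\eta k^{0.11}$. With probability at least $0.99$, there are at most $Ckt^4$ of them. By Hoeffding's inequality, their sum then deviates from its conditional mean by more than $\epsilon=\eta k$ with probability at most $2\exp\big(-k^{0.78}/(Ct^4)\big)$. A union bound over the $O(k^2)$ grid points gives (11).

The last paragraph of Section B.3 now applies unchanged. In both cases the failure probabilities, including that of exceeding the sample budget, sum to less than $1/3$. ∎
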